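\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Attack-Independent Integral Error Bounds for Secondary Synchronization of AC Microgrids Under Locally Integrable FDI Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed secondary control of islanded AC microgrids under false data injection (FDI) on the control inputs, in continuous time with exact measurements and unsaturated inputs. We give a time-invariant, singularity-free adaptive law that keeps the integral of the containment error over all time below any prescribed level. The bound holds on every leader-rooted digraph, from every initial error, and for every locally integrable attack, however fast it grows. One such law bounds all $L^q$ norms with $q<\infty$, whereas no finite-dimensional, locally Lipschitz feedback, with or without a barrier, achieves $q=\infty$. The error tends to zero under a regularity condition that admits towers of exponentials. With a time-varying factor it decays super-exponentially under all exponentially bounded injections. These results treat the powers as external signals. With the nonlinear network in the loop, a variant keeps the physical states uniformly close to any attack-free trajectory that converges to an exponentially stable equilibrium. We also show that an earlier ultimate boundedness theorem for exponentially unbounded attacks fails as stated.
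\end{abstract}

\begin{IEEEkeywords}
AC microgrids, resilient secondary control, unbounded FDI attacks, adaptive control, containment.
\end{IEEEkeywords}

\section{Introduction}
The secondary layer of an islanded microgrid corrects the droop setpoints by integrating a consensus signal. False data added to that signal are integrated as well, and can move frequency and voltage far from their references. Adaptive defenses have been proposed for attacks with bounded derivative \cite{zuo} and for polynomially growing attacks \cite{wang}. Rajabinezhad \emph{et al.} \cite{source}, whose model we use, consider all attacks below an exponential envelope. Their main theorem asserts that the containment error is uniformly ultimately bounded (UUB), with a bound that the adaptation gain makes arbitrarily small. Ref.~\cite{clf} carries the same compensation mechanism to control-affine systems.

Two other lines of work are close. Adaptive laws without singularities achieve an assignable residual error \cite{dads}, or asymptotic containment of commands on digraphs \cite{nema}, when the exogenous inputs are bounded. Funnel and prescribed performance control \cite{funnel,ppc} confine the error to a given envelope, through a gain that is infinite on its boundary. In particular, Lee, Trenn and Shim \cite[Thm.~2, Rem.~4]{lee} synchronize undirected networks under locally bounded disturbances of any growth. Such a law is undefined outside its funnel, and obtains convergence by shrinking the funnel on a fixed schedule. As we show, an integrable attack can force the error onto the boundary.

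We obtain a guarantee that is independent of the attack, with neither a barrier nor a schedule. The gain is adapted on the \emph{control effort}, in such a way that the error is the derivative of a bounded monotone quantity. Gain updates that involve the input go back at least to M{\aa}rtensson \cite{mart}. To our knowledge, the following consequences are new.

$\bullet$ On any leader-rooted digraph, with the powers as external signals, a time-invariant law with one state per control loop keeps the total integral error below a prescribed level under every locally integrable attack. The error converges to zero if the injection satisfies a regularity condition that imposes no exponential envelope. With a time-varying factor, exponentially bounded injections give super-exponential decay after a fixed time. This replaces the UUB objective of \cite{source} by exact convergence (Theorem~\ref{th:main}).

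$\bullet$ The guarantee extends to the nonlinear electrical dynamics. Suppose the attack-free trajectory converges to an exponentially stable equilibrium. For large adaptation gains, chosen independently of the attack, the physical states stay close to that trajectory and have the same limit (Theorem~\ref{th:plant}).

$\bullet$ The restrictions on pointwise convergence cannot simply be dropped. No finite-dimensional, locally Lipschitz controller keeps the error bounded and remains defined under all locally integrable attacks. For the controller of \cite{source}, a smooth attack of logarithmic growth on one inverter already makes the error unbounded (Theorem~\ref{th:limit}).

\section{Preliminaries on the Communication Network}
\subsection{Notation and Graph}
For vectors, $|\cdot|$ and inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm. We put $\sgn 0=0$. Solutions are understood in the sense of Carath\'eodory.

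The inverters form the set $\mathscr F=\{1,\dots,N\}$ and the two leaders form the set $\mathscr L$. The weight $a_{ij}\ge0$ is positive when inverter $i$ hears inverter $j$, and the pinning gain $g_{ik}\ge0$ is positive when it hears leader $k$. Let $\mathcal L$ be the Laplacian of $[a_{ij}]$, let $\mathcal G_k=\diag(g_{ik})$, and let $H=\mathcal L+\sum_{k\in\mathscr L}\mathcal G_k$. No symmetry is assumed.

\section{Cooperative Secondary Control of AC Microgrids}
Inverter $i$ follows the droop relations
\begin{equation}
\omega_i=\omega_{n_i}-m_{P_i}P_i,\qquad v_{odi}=V_{n_i}-n_{Q_i}Q_i,
\end{equation}
where $P_i,Q_i$ are its measured powers and $m_{P_i},n_{Q_i}$ are its droop coefficients. The secondary layer sets $\dot\omega_{n_i}=u_{f_i}$ and $\dot V_{n_i}=u_{v_i}$.

We treat the two loops together. For frequency, put $x_i=\omega_{n_i}$ and $r_{ik}=\omega_k+m_{P_i}P_i$. For voltage, put $x_i=V_{n_i}$ and $r_{ik}=v_k+n_{Q_i}Q_i$. Here $\omega_k,v_k$ are the constant references of leader $k$. With gains $c_i>0$, the signal available to inverter $i$ is
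\begin{equation}\label{eq:xi}
\xi_i=c_i\Big(\sum_{j\in\mathscr F}a_{ij}(x_j-x_i)+\sum_{k\in\mathscr L}g_{ik}(r_{ik}-x_i)\Big).
\end{equation}
The conventional law is $u_i=\xi_i$. With $r_k=(r_{ik})_{i\in\mathscr F}$, define
\begin{equation}
x^*=H^{-1}\sum_{k\in\mathscr L}\mathcal G_kr_k,\quad e=x-x^*,\quad A=\diag(c_i)H .
\end{equation}
Then $\xi=-Ae$, and $e$ is the containment error $e_f$ or $e_v$ of \cite{source}.

\begin{assumption}\label{as:graph}
The digraph is leader-rooted: every inverter can be reached from some leader.
\end{assumption}

The next lemma collects standard facts on M-matrices. Weighted maxima and weighted sums are the usual Lyapunov functions for such matrices \cite{rantzer}.

\begin{lemma}\label{le:M}
Under Assumption~\ref{as:graph}, $A$ is invertible and $A^{-1}\ge0$. Put $p=A^{-1}\mathbf 1_N>0$, $\bar p=\max_ip_i$ and $E=\max_i|e_i|/p_i$. If $|e_i|=p_iE$, then
\begin{equation}\label{eq:active}
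\sgn(e_i)\,\xi_i\le-E .
\end{equation}
In particular, $\|e\|_\infty/\bar p\le E\le\|\xi\|_\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:lem}.\end{proof}

\section{Problem Formulation}
The attacker adds $\mu_i$ to the input of inverter $i$, so that $\dot x=u+\mu$. Hence
\begin{equation}\label{eq:err}
\dot e=u+w,\qquad \xi=-Ae,\qquad w=\mu-\dot x^* .
\end{equation}
We call $w$ the \emph{injection}.

\begin{assumption}\label{as:attack}
Each $\mu_i$ is locally integrable on $[0,\infty)$. The powers $P_i,Q_i$ are locally absolutely continuous signals on $[0,\infty)$.
\end{assumption}

\begin{remark}
Ref.~\cite{source} assumes $|\mu_i|\le\gamma\exp(\rho t)$, and its analysis omits $\dot x^*$, so that $w=\mu$. Such an envelope passes from $\mu$ to $w$ whenever $\dot P_i,\dot Q_i$ grow at most exponentially. Assumption~\ref{as:attack} requires no envelope, and not even local boundedness.
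\end{remark}

For pointwise convergence under a time-invariant law, we compare the present size of the injection with its own past.

\begin{definition}\label{de:temp}
For a locally integrable scalar signal $w$, put
\[
W(t)=\int_0^tw\dd s,\qquad D_w(t)=|W(t)|+\int_{t-1}^t|W|\dd s .
\]
The signal is \emph{tempered} if for every $\delta>0$ there is $C_\delta$ such that $|w(t)|\le C_\delta+\delta D_w(t)^2$ for almost all sufficiently large $t$.
\end{definition}

\begin{lemma}\label{le:temp}
Let $w=\nu+d$ be locally integrable, with $d$ measurable and bounded. Then $w$ is tempered if, for large $t$, either
\begin{enumerate}
\item[(i)] for some $n\ge1$, $\nu^{(n-1)}$ is locally absolutely continuous and $|\nu^{(n)}|\le C(1+\sum_{j<n}|\nu^{(j)}|)$; or
\item[(ii)] $\nu$ is locally absolutely continuous, $|\nu|\to\infty$, and $|\dot\nu|\le C|\nu|^{4/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:lem}.\end{proof}

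Case (i) includes signals with a bounded derivative of some order and finite sums of terms $t^k\exp(\rho t)\sin(\varpi t+\phi)$. Case (ii) includes $\exp(t^2)$ and every finite tower $\exp(\exp(\cdots\exp t))$. Bounded $\dot P_i,\dot Q_i$ are absorbed in $d$.

\begin{problem}[Attack-independent defense]\label{pr:1}
For each loop, find a globally defined law for $u_i$, driven by $\xi_i$, such that $\int_0^\infty\|e\|_\infty\dd t$ is below a prescribed level for all initial errors and all signals satisfying Assumption~\ref{as:attack}.
\end{problem}

In a microgrid the powers depend on the setpoints. To model this, stack both loops, so that $x,\xi,\mu\in\R^{2N}$. Let $y$ collect the physical states: relative angles, filtered powers, inner-loop states, voltages and currents. Write
\begin{equation}\label{eq:plant}
\dot x=u+\mu,\qquad \dot y=f(x,y),
\end{equation}
and put $X=(x,y)$ and $F(X)=(\xi(x,y),f(x,y))$.

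\begin{assumption}\label{as:plant}
$F$ is $C^1$ on $\R^{2N}\times\mathcal Y$ with $\mathcal Y$ open. For $y$ in any compact subset of $\mathcal Y$, $\|\partial F/\partial x\|$ is bounded by a polynomial in $\|x\|$. The solution $X^0=(x^0,y^0)$ of $\dot X=F(X)$ from the given initial state converges to an equilibrium $X^\infty=(x^\infty,y^\infty)$ with Hurwitz Jacobian.
\end{assumption}

The usual $dq$ inverter models \cite{pogaku} are polynomial in the setpoints and meet the growth condition. The last requirement says that the conventional law works when there is no attack.

\begin{problem}[Defense with the network in the loop]\label{pr:2}
Under Assumption~\ref{as:plant}, find a distributed law that keeps $y$ uniformly close to $y^0$ and gives $y\to y^\infty$ for every locally integrable attack.
\end{problem}

\section{Distributed Defense Design and Stability Analysis}
\subsection{Effort-Driven Adaptation}
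Let $\Psi:\R\to\R$ be odd, nondecreasing and locally Lipschitz, with $\Psi(s)\ge s$ for $s\ge0$. Let $\eta:[0,\infty)\to(0,1]$ be continuous. We propose
\begin{equation}\label{eq:law}
u_i=\frac{\varphi_i^2\,\Psi(\xi_i)}{\eta(t)},\qquad \dot\varphi_i=\beta_i|u_i|,\qquad\varphi_i(0)\ge1,
\end{equation}
with $\beta_i>0$. The basic instance is the time-invariant law $u_i=\varphi_i^2\xi_i$, $\dot\varphi_i=\beta_i|u_i|$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:graph} and~\ref{as:attack} hold. Apply \eqref{eq:law} to the frequency or the voltage loop, and put $\varepsilon=\sum_i1/\beta_i$.

(a) From every initial state there is a unique solution on $[0,\infty)$. It satisfies
\begin{gather}
\int_0^\infty\frac{\Psi(|\xi_i|)}{\eta}\dd t\le\frac1{\beta_i},\qquad
\int_0^\infty\frac{\Psi(\|e\|_\infty/\bar p)}{\eta}\dd t\le\varepsilon,\label{eq:budget}\\
|e(t)|+\int_0^t|u|\dd s\le A^{-1}\Big(|\xi(0)|+\int_0^t|Aw|\dd s\Big).\label{eq:effort}
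\end{gather}
In particular, $\int_0^\infty\|e\|_\infty\dd t\le\bar p\varepsilon$, which solves Problem~\ref{pr:1}.

(b) If every $w_i$ is tempered, then $e(t)\to0$. This includes the case $\eta\equiv1$.

(c) Let $\eta(t)=\exp(-\alpha t^2)$ with $\alpha>0$, and choose $T_0\ge0$ such that $4\bar p\alpha t\,\eta(t)<1$ for $t\ge T_0$. If $|w_i(t)|\le\gamma\exp(\rho t)$ for all $i$, with unknown $\gamma\ge1$ and $\rho\ge0$, then
\begin{equation}\label{eq:rate}
\|e(t)\|_\infty\le2\bar p\gamma\exp(\rho t-\alpha t^2),\qquad t\ge T_0+\varepsilon .
\end{equation}
If the law is started at time $t_0$, then \eqref{eq:rate} holds for $t\ge\max\{t_0,T_0\}+\varepsilon$. Thus $e$ is UUB with every positive ultimate bound.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

\begin{remark}\label{re:Lq}
Take $\Psi(s)=s\exp|s|$ and $\eta\equiv1$. Then \eqref{eq:budget} gives $\int_0^\infty\|e\|_\infty^q\dd t\le(q-1)!\,\bar p^{\,q}\varepsilon$ for every integer $q\ge1$. By interpolation, one time-invariant law bounds all $L^q$ norms with $1\le q<\infty$. For any $\Psi$ and $r>0$, the total time during which $\|e\|_\infty\ge r$ is at most $\varepsilon/\Psi(r/\bar p)$.
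\end{remark}

\begin{remark}
The bounds \eqref{eq:budget} survive jumps of the setpoints or powers, and switches among finitely many leader-rooted graphs, if each bounded interval contains finitely many such events. Indeed, \eqref{eq:effort} continues the solution up to each event. The gains $\varphi_i$ do not jump, so the identity \eqref{eq:id} behind \eqref{eq:budget} is unaffected. One takes the largest $\bar p$ among the graphs.
\end{remark}

\subsection{The Electrical Network in the Loop}
For Problem~\ref{pr:2} we apply the same adaptation to the gap between each setpoint and the integral of its conventional input. This variable is borrowed from integral sliding mode control \cite{utkin}. For $l=1,\dots,2N$, let
\begin{equation}\label{eq:law2}
\left\{\begin{aligned}
u_l&=\xi_l+\Gamma_l, & \Gamma_l&=\varphi_l^2\,\sigma_l\exp(|\sigma_l|)/\eta(t),\\
\sigma_l&=z_l-x_l, & \dot z_l&=\xi_l,\quad z_l(0)=x_l(0),\\
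\dot\varphi_l&=\beta_l|\Gamma_l|, & \varphi_l(0)&\ge1 .
\end{aligned}\right.
\end{equation}
No further communication is needed. As in \cite{source}, the internal states of the controller are not attacked. Without an attack, $\sigma\equiv0$ and \eqref{eq:law2} coincides with the conventional law.

\begin{theorem}\label{th:plant}
Under Assumption~\ref{as:plant} there are $\varepsilon_0,C>0$, depending only on $F$ and $X^0$, with the following property. If $\varepsilon=\sum_l1/\beta_l\le\varepsilon_0$, then for every locally integrable $\mu$ the solution of \eqref{eq:plant} and \eqref{eq:law2} exists on $[0,\infty)$, $y(t)\to y^\infty$, and
\begin{equation}\label{eq:shadow}
\sup_{t\ge0}\|y-y^0\|+\int_0^\infty\|X-X^0\|\dd t\le C\varepsilon .
\end{equation}
Moreover, $x(t)\to x^\infty$ if every $\mu_l$ is tempered, or if $\eta=\exp(-\alpha t^2)$ and $\mu$ is exponentially bounded.
\end{theorem}
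\begin{proof}See Appendix~\ref{ap:plant}.\end{proof}

Thus, even with $\eta\equiv1$, the integral bound gives pointwise convergence of the angles, powers, voltages and currents in $y$ under every attack. Whatever power sharing the conventional law attains is preserved exactly in the limit.

\subsection{Limits of Pointwise Guarantees}
Let $x^*$ be constant, so that $\dot e=u+\mu$. Consider any controller, possibly centralized, of the form
\begin{equation}\label{eq:gen}
u=U(t,e,\zeta),\qquad\dot\zeta=G(t,e,\zeta).
\end{equation}
Here $U,G$ are continuous, and locally Lipschitz in $(e,\zeta)$, on a relatively open set $\Omega\subseteq[0,\infty)\times\R^N\times\R^m$. Fix an initial point in $\Omega$ at time $0$. An attack \emph{defeats} the controller if the maximal solution in $\Omega$ has a finite lifetime or has unbounded $e$.

One example of \eqref{eq:gen} is the controller of \cite{source}:
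\begin{equation}\label{eq:old}
\begin{gathered}
u_i=\xi_i+\frac{\xi_i\exp\varphi_i}{|\xi_i|+\eta_i(t)},\qquad
\dot{\hat\varphi}_i=\kappa_i(\varphi_i-\hat\varphi_i),\\
\dot\varphi_i=\beta_i\big(|\xi_i|-\upsilon_i(\varphi_i-\hat\varphi_i)\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{th:limit}
Let $x^*$ be constant, and let $\bar\mu\ge0$ be any function with $\bar\mu(t)\to\infty$. Each attack below acts on inverter $1$ alone.

(a) Every controller \eqref{eq:gen} is defeated by some locally integrable attack.

(b) Suppose that $\Omega$ is the whole space, that $U,G$ are bounded on $[0,\infty)\times K$ for each compact $K$, and that $\zeta$ is bounded under each smooth attack of compact support. Then a smooth attack with $|\mu_1|\le\bar\mu$ defeats the controller.

(c) Let Assumption~\ref{as:graph} hold. For \eqref{eq:old} with any positive $\beta_i,\upsilon_i,\kappa_i$ and any continuous $\eta_i>0$, a smooth attack with $|\mu_1|\le\bar\mu$ gives $\limsup_{t\to\infty}\|e(t)\|=\infty$.
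\end{theorem}
\begin{proof}See Appendix~\ref{ap:limit}.\end{proof}

Part (a) shows that Remark~\ref{re:Lq} cannot be extended to $q=\infty$. For a barrier law of the form \eqref{eq:gen} with a bounded funnel, the defeat must be a finite lifetime. Against \emph{locally bounded} attacks, funnel laws do give a pointwise envelope, which our time-invariant law does not.

By \eqref{eq:effort}, part (b) applies to \eqref{eq:law} with $\eta\equiv1$. Hence the convergence in Theorem~\ref{th:main}(c) needs the time-varying factor. Part (c), with $\bar\mu(t)=\ln(1+t)$, contradicts \cite[Thm.~1]{source} as stated. The proof there needs $\exp\varphi_i\ge|\mu_i|$ for all large $t$, which fails for an attacker who pauses.

\begin{remark}
In Definition~\ref{de:temp}, ``every $\delta>0$'' cannot be replaced by one small $\delta$. Take $N=1$, $A=1$, $\eta\equiv1$, $e(0)=0$, $\varphi(0)=1$ and any $\delta>0$. Let $w=\delta(1+\beta W)^2$ until $W$ has increased by $1$, let $w=0$ for one unit of time, and repeat. Then $e\ge0$ and $\varphi=1+\beta(W-e)\le1+\beta W$. During each active phase, $\mathrm de/\mathrm dW\ge1-\Psi(e)/\delta$. So each phase contains a time at which $\Psi(e)\ge\delta/2$ or $e\ge1/2$, and $e\not\to0$.
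\end{remark}

\section{Case Study}
We evaluate the bounds analytically for the data of \cite{source}; no simulation or experiment is reported. Four inverters form a bidirectional ring with unit weights, and inverters $1$ and $3$ are pinned with unit gain. Then $H^{-1}\mathbf 1_4=(2,\tfrac52,2,\tfrac52)^T$. The gains are $c_i=20$, $\beta_i=350$ for frequency and $c_i=10$, $\beta_i=20$ for voltage. For the basic law, Theorem~\ref{th:main}(a) gives
\[
\int_0^\infty\|e_f\|_\infty\dd t\le\frac1{700},\qquad
\int_0^\infty\|e_v\|_\infty\dd t\le\frac1{20}
\]
under every attack satisfying Assumption~\ref{as:attack}.

The test attacks of \cite{source} end with signals of the form $\exp(\rho t)+\text{const}$. Continued for all time, they satisfy Lemma~\ref{le:temp}(i). Hence $e_f,e_v\to0$ if $\dot P_i,\dot Q_i$ are bounded. The same gains give the same conclusions when $\exp(\rho t)$ is replaced by $\exp(\exp t)$.

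\section{Conclusion}
Adapting the gain on the control effort bounds the integral containment error independently of the attack, by a time-invariant law without singularities. The error converges pointwise for tempered injections and, with a time-varying factor, for all exponentially bounded ones. Under nominal stability and large adaptation gains, the physical states converge under every locally integrable attack. The gains never decrease, and they can grow without bound under a persistent attack. Measurement noise, sampling and input saturation are not covered by these results.

\appendices
\section{Proofs of the Lemmas}\label{ap:lem}
\begin{proof}[Proof of Lemma~\ref{le:M}]
Suppose that $Az\ge0$ and $z_i=\min_jz_j<0$. Every term of
\[
(Az)_i/c_i=\sum_ja_{ij}(z_i-z_j)+\sum_kg_{ik}z_i
\]
is nonpositive, so all terms vanish. Thus $i$ is not pinned, and every inverter that it hears is also a minimizer. No leader can then reach $i$, a contradiction. So $Az\ge0$ implies $z\ge0$. It follows that $A$ is invertible, $A^{-1}\ge0$ and $p>0$.

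Since $A_{ij}\le0$ for $j\ne i$, the equality $|e_i|=p_iE$ gives $\sgn(e_i)(Ae)_i\ge\sum_jA_{ij}p_jE=E$. This is \eqref{eq:active}, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:temp}]
(i) Put $Y=1+\sum_{j<n}|\nu^{(j)}|$. Then $|\dot Y|\le(C+1)Y$. So for large $t$ we have $|\nu^{(n)}|\le C_1Y(t)$ almost everywhere on $[t-1,t]$.

Let $\Pi$ be the Taylor polynomial of degree $n$, at $t$, of $s\mapsto W(t)+\int_t^s\nu$. For $0<h\le1$,
\[
|\Pi-W|\le\sup|d|+C_1h^{n+1}Y(t)\quad\text{on }[t-h,t].
\]
By scaling and the equivalence of norms on polynomials of degree at most $n$, there is $k_n>0$ with
\[
\frac1h\int_{t-h}^t|\Pi|\dd s\ge k_n\sum_{j=0}^nh^j|\Pi^{(j)}(t)|\ge k_nh^n(Y(t)-1).
\]
Fix $h$ with $C_1h\le k_n/2$. The two estimates give $Y(t)\le C_2(1+D_w(t))$. Hence $|w|\le C_3(1+D_w)$, and $w$ is tempered.

(ii) We may assume that $\nu\to+\infty$. For large $t$ we have $\nu/2\le w\le2\nu$, and so
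\[
\tfrac{\mathrm d}{\mathrm dt}\nu^{2/3}\le\tfrac23C\nu\le\tfrac43Cw .
\]
Integration gives $|w|\le C_4(1+|W|)^{3/2}$ for large $t$, and $w$ is tempered.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
We first bound the effort of any law that acts in the direction of $\xi_i$, whatever its gains.

\begin{lemma}\label{le:effort}
Under Assumption~\ref{as:graph}, let \eqref{eq:err} hold on $[0,T)$ with $u,w$ locally integrable and $u_i=|u_i|\sgn\xi_i$ for all $i$. Then \eqref{eq:effort} holds on $[0,T)$.
\end{lemma}
\begin{proof}
We have $\dot\xi=-Au-Aw$ and $A_{ij}\le0$ for $j\ne i$. Almost everywhere,
\[
\frac{\mathrm d|\xi_i|}{\mathrm dt}=\sgn(\xi_i)\dot\xi_i\le-A_{ii}|u_i|-\sum_{j\ne i}A_{ij}|u_j|+|(Aw)_i| .
\]
This includes the case $\xi_i=0$, in which $u_i=0$. Thus $\frac{\mathrm d}{\mathrm dt}|\xi|\le-A|u|+|Aw|$. Integrate, multiply by $A^{-1}\ge0$, and use $|e|\le A^{-1}|\xi|$.
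\end{proof}

\begin{proof}[Proof of (a)]
The closed loop in $(e,\varphi)$ is continuous in time and locally Lipschitz in the state, apart from the additive locally integrable term $w$. So it has a unique maximal solution, along which $u$ is continuous and $\varphi_i\ge1$. Lemma~\ref{le:effort} gives \eqref{eq:effort}. This bounds $e$ and $\varphi_i=\varphi_i(0)+\beta_i\int_0^t|u_i|$ on bounded intervals, so the solution is global.

By \eqref{eq:law},
\begin{equation}\label{eq:id}
-\frac{\mathrm d}{\mathrm dt}\frac1{\varphi_i}=\frac{\beta_i|u_i|}{\varphi_i^2}=\frac{\beta_i\Psi(|\xi_i|)}{\eta}.
\end{equation}
Since $0<1/\varphi_i\le1$, integration gives the first bound in \eqref{eq:budget}. By Lemma~\ref{le:M},
\[
\Psi(\|e\|_\infty/\bar p)\le\Psi(E)\le\sum_i\Psi(|\xi_i|).
\]
This gives the second bound, and also
\begin{equation}\label{eq:EL1}
\int_0^\infty E\dd t\le\int_0^\infty\frac E\eta\dd t\le\varepsilon.
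\end{equation}
The bound on $\int\|e\|_\infty$ follows from $\|e\|_\infty\le\bar pE$.
\end{proof}

For the other two parts, note that \eqref{eq:active} and the properties of $\Psi$ give
\begin{equation}\label{eq:push}
\sgn(e_i)\,u_i\le-\varphi_i^2E/\eta\qquad\text{whenever }|e_i|=p_iE .
\end{equation}

\begin{proof}[Proof of (b)]
\emph{Step 1: the gain dominates the past injection.} By \eqref{eq:err}, $W_i(s)=e_i(s)-e_i(0)-\int_0^su_i$. Hence
\[
|W_i(s)|\le|e_i(s)|+|e_i(0)|+\varphi_i(t)/\beta_i,\qquad s\le t .
\]
If $t\ge1$ and $E(t)\le1$, then \eqref{eq:EL1} and $\varphi_i\ge1$ give
\[
D_{w_i}(t)\le\bar p(1+\varepsilon)+2|e_i(0)|+2\varphi_i(t)/\beta_i\le M\varphi_i(t),
\]
with $M$ independent of $t$ and $i$. Fix $\theta\in(0,1)$ and use Definition~\ref{de:temp} with $\delta=\theta/(2M^2)$. There are $C,T>0$ such that
\begin{equation}\label{eq:wb}
|w_i|\le C+\tfrac12\theta\varphi_i^2\quad\text{for a.e. }t\ge T\text{ with }E(t)\le1 .
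\end{equation}

\emph{Step 2: choice of a starting time.} Let $I$ be the set of indices with $\varphi_i\to\infty$. For $i\notin I$, the input $u_i$ is integrable and the right side of \eqref{eq:wb} is at most a constant $L$. By \eqref{eq:EL1}, we can choose $\tau\ge T$ such that $E(\tau)<\theta/2$ and
\begin{align}
\theta\varphi_i(\tau)^2&>2C, & i&\in I,\label{eq:big}\\
\int_\tau^\infty\Big(|u_i|+\frac{2L|e_i|}{p_i\theta}\Big)\dd t&<\frac{p_i\theta}2, & i&\notin I.\label{eq:tail}
\end{align}

\emph{Step 3: $E<\theta$ after time $\tau$.} Otherwise, let $t_1>\tau$ be the first time with $E(t_1)=\theta$. Choose $i$ with $|e_i(t_1)|=p_i\theta$, and put $s=\sgn e_i(t_1)$.

Suppose that $i\in I$. Almost everywhere on $[\tau,t_1]$,
\[
s\dot e_i\le su_i+C+\theta\varphi_i^2/2 .
\]
The right side is continuous, and it is negative at $t_1$ by \eqref{eq:push} and \eqref{eq:big}. So $se_i$ decreases just before $t_1$. This contradicts $se_i<p_i\theta$ on $[\tau,t_1)$.

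Suppose that $i\notin I$. Let $t_2\in(\tau,t_1)$ be the last time before $t_1$ with $|e_i|=p_i\theta/2$. On $[t_2,t_1]$ we have $|w_i|\le L\le2L|e_i|/(p_i\theta)$ almost everywhere. Then \eqref{eq:tail} gives $p_i\theta/2\le\int_{t_2}^{t_1}|\dot e_i|<p_i\theta/2$, a contradiction.

Since $\theta$ was arbitrary, $E\to0$.
\end{proof}

\begin{proof}[Proof of (c)]
The proof of (a) applies from any starting time $t_0$. Put $T_1=\max\{t_0,T_0\}$ and $b(t)=2\gamma\exp(\rho t)\eta(t)$. Since $b/\eta\ge2$, \eqref{eq:EL1} provides $\tau\in[T_1,T_1+\varepsilon]$ with $E(\tau)<b(\tau)$.

Suppose that $t_1>\tau$ is the first time with $E=b$. Choose $i$ with $|e_i(t_1)|=p_ib(t_1)$, and put $s=\sgn e_i(t_1)$. Almost everywhere, the derivative of $se_i-p_ib$ is at most the continuous function $su_i+\gamma\exp(\rho t)-p_i\dot b$. By \eqref{eq:push} and $\dot b\ge-2\alpha tb$, its value at $t_1$ is at most
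\[
\gamma\exp(\rho t_1)\big(-2+1+4\bar p\alpha t_1\eta(t_1)\big)<0 .
\]
So $se_i-p_ib$ decreases near $t_1$. But it is negative on $[\tau,t_1)$ and zero at $t_1$, a contradiction. Hence $E<b$ on $[\tau,\infty)$, which gives \eqref{eq:rate}. The UUB property follows because $b\to0$ and $T_1+\varepsilon\le t_0+T_0+\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{th:plant}}\label{ap:plant}
\begin{proof}
By \eqref{eq:plant} and \eqref{eq:law2}, $-\dot\sigma_l=\Gamma_l+\mu_l$. So $(-\sigma_l,\varphi_l)$ obeys \eqref{eq:err} and \eqref{eq:law} with $N=1$, $A=1$ and $w=\mu_l$, independently of all other states. By Theorem~\ref{th:main}(a), it exists for all time, and
\[
g=\sum_l|\sigma_l|\exp|\sigma_l|\quad\text{satisfies}\quad\int_0^\infty g\dd t\le\varepsilon .
\]

Let $J$ be the Jacobian of $F$ at $X^\infty$. Let $S\succ0$ solve $J^TS+SJ=-\mathrm{Id}$, and write $\|v\|_S^2=v^TSv$. Since $F$ is $C^1$, there are $\lambda>0$ and a ball $B$ about $X^\infty$ such that
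\[
(X_1-X_2)^TS\big(F(X_1)-F(X_2)\big)\le-\lambda\|X_1-X_2\|_S^2
\]
for $X_1,X_2\in B$. The orbit of $X^0$ has compact closure in the domain of $F$. Choose $r,T>0$ such that the closed $r$-neighborhood $K$ of that closure lies in the domain, and such that the closed $r$-ball about $X^0(t)$ lies in $B$ for $t\ge T$.

Put $Z=(z,y)$ and $\Delta=Z-X^0$. Then $\Delta(0)=0$ and
\[
\dot\Delta=F(Z)-F(X^0)+d,\qquad d=F(z-\sigma,y)-F(z,y).
\]
While $\|\Delta\|\le r$ we have $Z\in K$, and the polynomial bound on $\partial F/\partial x$ gives $\|d\|_S\le C_1g$. Therefore
\[
\tfrac{\mathrm d}{\mathrm dt}\|\Delta\|_S\le\ell(t)\|\Delta\|_S+C_1g
\]
almost everywhere. Here $\ell(t)$ is a Lipschitz constant of $F$ on $K$ in the norm $\|\cdot\|_S$ for $t<T$, and $\ell(t)=-\lambda$ for $t\ge T$. Gronwall's inequality yields
\begin{equation}\label{eq:conv}
\|\Delta(t)\|\le C_2\int_0^t\exp(-\lambda(t-s))\,g(s)\dd s\le C_2\varepsilon,
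\end{equation}
where $C_2$ depends only on $F$ and $X^0$.

Take $\varepsilon_0=r/(2C_2)$. Then $\|\Delta\|$ never reaches $r$, so the solution is global and \eqref{eq:conv} holds for all $t$. Since $g$ is integrable, $\Delta\to0$ and $\int_0^\infty\|\Delta\|\le C_2\varepsilon/\lambda$. Now $X-X^0=\Delta-(\sigma,0)$ and $\|\sigma\|\le g$, which give \eqref{eq:shadow} and $y\to y^\infty$. Under either additional hypothesis, Theorem~\ref{th:main}(b) or (c) gives $\sigma\to0$, and hence $x\to x^\infty$.
\end{proof}

\section{Proof of Theorem~\ref{th:limit}}\label{ap:limit}
Let $\mathbf b$ be the first unit vector of $\R^N$.

\begin{proof}[Proof of (a)]
Suppose that no locally integrable attack on inverter $1$ defeats the controller. We construct one in stages $n=1,2,\dots$

Stage $n$ begins with one unit of time without attack, ending at $t_n$. The solution exists up to $t_n$, because the attack built so far, extended by zero, does not defeat the controller. From the point reached, take a maximal solution in $\Omega$ of
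\[
\frac{\mathrm d}{\mathrm ds}(t,e,\zeta)=(h,\ 2\mathbf b+hU,\ hG),\quad h=\frac1{1+\|U\|+\|G\|},
\]
starting at $s=0$. It exists by Peano's theorem. The right side is bounded, $t$ increases strictly, and $\mathrm de_1/\mathrm ds\ge1$. As a function of $t$, this curve is the closed-loop solution for the attack $\mu=2\mathbf b/h$, and $\int\|\mu\|\dd t=2s$ along it.

Suppose that the curve ends at a finite value of $s$. Since its speed is bounded, it converges to a point with finite $t$, and by maximality that point is outside $\Omega$. The attack, extended by zero, is then integrable and defeats the controller, which we excluded. So the curve can be followed until $e_1\ge n$, and stage $n$ ends there.

Each stage lasts at least one unit of time. The resulting attack is therefore locally integrable, and it makes $e$ unbounded, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that no smooth attack on inverter $1$ with $|\mu_1|\le\bar\mu$ defeats the controller. Start from the zero attack and add one pulse at each stage $n=1,2,\dots$

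Before stage $n$ the attack has compact support. So its solution is global, and $\|(e,\zeta)\|\le R$ for all time, for some $R$. Put $a=R+n+1$. Let $L\ge1$ bound $\|(U,G)\|$ for all $t$ on the ball $\|(e,\zeta)\|\le R+a+2$. Choose $T\ge n$, later than all previous pulse intervals, with $\bar\mu\ge2aL$ on $[T,\infty)$. Add a smooth nonnegative pulse with area $a$, height at most $2aL$, and support in $(T,T+1/L)$.

As long as the state is in the ball, $(U,G)$ moves it by at most $1$ during the pulse. Its norm thus stays at most $R+a+1$, and
\[
e_1(T+1/L)\ge-R+a-1=n .
\]
Later pulses do not change this value. The sum of all pulses is smooth, lies below $\bar\mu$, and makes $e$ unbounded, a contradiction.
\end{proof}

\begin{proof}[Proof of (c)]
We check the hypotheses of (b) with $\zeta=(\varphi,\hat\varphi)$. In \eqref{eq:old}, $u_i=|u_i|\sgn\xi_i$ and
\[
|\xi_i|\le|u_i|\le|\xi_i|+\exp\varphi_i .
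\]
So $U,G$ are bounded on compact sets, uniformly in $t$. Lemma~\ref{le:effort} bounds $e$ on bounded intervals, and $\zeta$ solves a linear system driven by $|\xi|$. Hence all solutions are global.

If the attack has compact support, Lemma~\ref{le:effort} gives $\int_0^\infty|\xi_i|\le\int_0^\infty|u_i|<\infty$. The difference $\tilde\varphi_i=\varphi_i-\hat\varphi_i$ satisfies
\[
\dot{\tilde\varphi}_i=-(\beta_i\upsilon_i+\kappa_i)\tilde\varphi_i+\beta_i|\xi_i|,
\]
so it is bounded and integrable. Then $\hat\varphi_i=\hat\varphi_i(0)+\kappa_i\int_0^t\tilde\varphi_i$ is bounded, and so is $\varphi_i$. Part (b) provides a defeating attack. Its solution is global, so $e$ is unbounded.
\end{proof}

\end{document}
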